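# Tight Lower Bounds for Parallel Best-Response Algorithms with Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** The successive convex approximation (SCA) framework of Yang, Pesavento, Chatzinotas and Ottersten requires only convex approximate functions, and its main instance is the parallel best-response algorithm with line search. Its limit points are known to be stationary. We determine its worst-case iteration complexity. Let $L$ be the Lipschitz constant of the gradient, $\sigma\ge0$ the strong convexity modulus within a block, $R$ the diameter of the constraint set and $\Delta\le LR^2$ the initial gap. For small $\sigma/L$ and $\epsilon^2/(L\Delta)$, reaching an $\epsilon$-stationary point takes

$$\Theta\Big(\frac{L\Delta}{\epsilon^2}\min\Big\{\frac L\sigma,\frac{L^2R^2}{\epsilon^2}\Big\}\Big)$$

iterations, under both the exact and the successive line search. With merely convex blocks the order is $\epsilon^{-4}$, already on smooth two-block problems where proximal and sequential updates need $O(\epsilon^{-2})$. For the framework's network anomaly detection algorithm, we prove that the dependence on the regularization parameter $\lambda$ is $\Theta(1/\lambda)$. The lower bound holds on a fixed open set of initial points, from which the algorithm converges to nonstationary points when $\lambda=0$. Finally, we give a quadratic problem in which an interior strict saddle point attracts an open set.

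**Index Terms:** Best-Response, Iteration Complexity, Line Search, Lower Bounds, Successive Convex Approximation

## I. Introduction

This paper is about the cost of finding a stationary point of

$$\underset{x\in\mathcal X}{\text{minimize}}\quad h(x)\triangleq f(x)+g^+(x)-g^-(x).\tag{1}$$

Here $g^+$ and $g^-$ are convex, and the smooth function $f$ is convex in each block of $x=(x_k)_{k=1}^K$, though not necessarily in all blocks together. Dictionary learning and low-rank factorization have this structure.

It is natural to minimize over one block while the others are fixed. The block coordinate descent (BCD) algorithm applies these best-responses in sequence, and with three blocks it can cycle [2]. SCA algorithms compute all best-responses at once and then move part of the way towards them. Their convergence was established for strongly convex approximate functions in [3], [4].

The frameworks of [5] and [1] remove the need for strong convexity, and they choose the stepsize by a line search over a differentiable function. In [1], which also admits the term $g^-$, every limit point is proved to be stationary. The authors favor the best-response approximation over the proximal one because it retains more of $f$. Their experiments show large gains over both proximal algorithms and BCD. No rate is given.

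Rates are available for related algorithms. With $\sigma$-strongly convex approximations and a constant stepsize, parallel SCA needs $O(\epsilon^{-2})$ iterations, with a constant that grows like $\sigma^{-2}$ [4, Thm. 3]. Sequential updates with a shrinking trust region need $\tilde O(\epsilon^{-2})$ iterations without strong convexity [6]. Linear approximations lead to conditional gradient methods, which are analyzed in [7], [8]. The standard lower bounds for smooth nonconvex problems have order $\epsilon^{-2}$ [9], [10]. To our knowledge, no larger one was known for the parallel best-response algorithm, so its guarantee might have been improvable to the usual rate.

We show that it is not. Our results are:

- *a tight complexity bound,* which is of order $\epsilon^{-4}$ for convex blocks and of order $\sigma^{-1}\epsilon^{-2}$ for strongly convex blocks, for both line searches of [1];
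- *a robust stall in the first application of* [1], where the algorithm needs $\Theta(1/\lambda)$ iterations from an open set of initial points and BCD needs one sweep;
- *an attracting strict saddle point,* which rules out a second-order guarantee for almost every initial point.

The slow trajectories zigzag, as do those of the conditional gradient method in the classical example of Canon and Cullum [11]. In our examples the zigzag occurs in variables that make no progress. The line search sustains it by overshooting on behalf of the other variables. We also use a long valley folded into a bounded set, an idea familiar from the lower bound of Vavasis [12].

Sec. II states the problem class and the algorithm. Sec. III gives the general complexity. Sec. IV treats network anomaly detection, Sec. V treats saddle points, and Sec. VI concludes. The proofs are in the appendices.

*Notation:* $\|\cdot\|$ is the Euclidean or Frobenius norm and $\langle\cdot,\cdot\rangle$ is its inner product. The adjugate of $P$ is $\operatorname{adj}P$. We set $L/0=\infty$.

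## II. Problem Formulation

Let $\mathcal P(L,\sigma,R,\Delta)$ be the class of problems (1), with initial point $x^0\in\mathcal X$, such that

- $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_K$ is closed and convex, with diameter at most $R$;
- $\nabla f$ is $L$-Lipschitz on $\mathcal X$, and $f$ is $\sigma$-strongly convex in each block, where $0\le\sigma\le L$;
- $g^+$ and $g^-$ are finite and convex, and $g^+$ is a sum of functions of single blocks;
- $h(x^0)-\inf_{\mathcal X}h\le\Delta$.

We allow $R=\infty$ when $\sigma>0$.

At iteration $t$, the framework of [1] takes a subgradient $\xi^t$ of $g^-$ at $x^t$ and a differentiable convex function $\tilde f(\cdot;x^t)$ whose gradient at $x^t$ is $\nabla f(x^t)$. It computes

$$\mathbb Bx^t\in\arg\min_{x\in\mathcal X}\ \tilde h(x;x^t),\qquad \tilde h(x;x^t)\triangleq\tilde f(x;x^t)-\langle\xi^t,x-x^t\rangle+g^+(x),$$

and sets $x^{t+1}=x^t+\gamma^td^t$ with $d^t=\mathbb Bx^t-x^t$. The *parallel best-response algorithm* is the choice

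$$\tilde f(x;x^t)=\sum_{k=1}^Kf(x_k,x^t_{-k}).\tag{2}$$

The stepsize is computed from

$$\psi_t(\gamma)\triangleq f(x^t+\gamma d^t)+\gamma\big(g^+(\mathbb Bx^t)-g^+(x^t)-\langle\xi^t,d^t\rangle\big),\qquad\delta^t\triangleq-\psi_t'(0).$$

The *exact line search* minimizes $\psi_t$ over $[0,1]$. The *successive line search* has parameters $\alpha,\beta\in(0,1)$ and takes the largest $\gamma\in\{1,\beta,\beta^2,\dots\}$ with

$$\psi_t(\gamma)-\psi_t(0)\le-\alpha\gamma\delta^t.\tag{3}$$

The algorithms of [1] stop when $\delta^t$ falls below a tolerance.

Since $\delta^t$ depends on $\tilde f$, we compare algorithms through the proximal gradient residual

$$G^t\triangleq L\|x^t-y^t\|,\qquad y^t\triangleq\arg\min_{y\in\mathcal X}\ \langle\nabla f(x^t)-\xi^t,y-x^t\rangle+\tfrac L2\|y-x^t\|^2+g^+(y).$$

For smooth unconstrained problems, $G^t=\|\nabla f(x^t)\|$. Let $T(\epsilon)$ be the first $t$ with $G^t\le\epsilon$.

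### A. Example Application: Network Anomaly Detection

The first application in [1] is the low-rank plus sparse model of [13]:

$$\underset{P,Q,S}{\text{minimize}}\quad\tfrac12\|PQ+DS-Y\|^2+\tfrac\lambda2\big(\|P\|^2+\|Q\|^2\big)+\mu\|S\|_1.\tag{4}$$

The algorithm STELA [1, Alg. 2] uses (2) and the exact line search. Its blocks are $P$, $Q$ and the individual entries of $S$. Write $Z=(P,Q,S)$. Let $\Lambda$ be the diagonal part of $D^TD$, assumed invertible, and let $\mathcal S_\mu$ denote soft-thresholding at level $\mu$. The best-responses are

$$\begin{aligned}\mathbb B_PZ&=(Y-DS)Q^T(QQ^T+\lambda I)^{-1},\\ \mathbb B_QZ&=(P^TP+\lambda I)^{-1}P^T(Y-DS),\\ \mathbb B_SZ&=\Lambda^{-1}\mathcal S_\mu\big(\Lambda S-D^T(PQ+DS-Y)\big).\end{aligned}\tag{5}$$

## III. The Worst-Case Complexity of the Parallel Best-Response Algorithm

The convergence theorem of [1] assumes, as its condition (A5), that $\mathbb Bx^t$ is bounded along convergent subsequences. Two sufficient conditions are offered there: strong convexity and a bounded constraint set. Each contributes one term to

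$$\kappa\triangleq\min\Big\{\frac L\sigma,\ \frac{L^2R^2}{\epsilon^2}\Big\}.$$

We begin with an upper bound, which follows from a standard descent argument (compare [7], [8]).

**Proposition 1 (Upper bound).** *Let $0<\epsilon\le LR$. On every problem in $\mathcal P(L,\sigma,R,\Delta)$, the parallel best-response algorithm reaches an iterate with $\delta^t\le\epsilon^2/(2L)$ and $G^t\le\epsilon$ within $C\kappa L\Delta/\epsilon^2$ iterations. Here $C=8$ for the exact line search and $C=2/(\alpha\beta(1-\alpha))$ for the successive line search. The same bound holds for any other approximate function with an $L$-Lipschitz gradient, with $\sigma$ replaced by its strong convexity modulus.*

*Proof:* See Appendix A. ∎

For this bound to be attained, the best-response must be far away at almost every iteration while the gradient stays small. To see how this can happen, couple two scalars $a,b\in[-R,R]$ from different blocks by the term $Lab$. If $a=b$ is positive, however small, both best-responses equal $-R$.

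On its own, the exact line search would stop at $a=b=0$. Suppose, however, that the other variables add a slope of about $-\epsilon^2/L$ to $\psi_t$. The search then passes the origin by about $\epsilon^2/(L^2R)$, and the same situation recurs with the opposite sign. Every variable is thus held to a stepsize of about $\epsilon^2/(L^2R^2)$. The next theorem shows that this can continue until a constant fraction of $\Delta$ is spent.

**Theorem 2 (Matching lower bound).** *Fix the exact line search, or the successive line search with any $\alpha,\beta\in(0,1)$. There is a constant $c_0>0$, depending only on this choice, with the following property. Whenever*

$$0\le\sigma\le c_0L,\qquad0<\Delta\le LR^2<\infty,\qquad0<\epsilon^2\le c_0L\Delta,$$

*there is a problem in $\mathcal P(L,\sigma,R,\Delta)$ on which the parallel best-response algorithm satisfies*

$$G^t>\epsilon\quad\text{and}\quad\delta^t>\frac{\epsilon^2}L\qquad\text{for all }t\le c_0\,\frac{L\Delta}{\epsilon^2}\min\Big\{\frac L\sigma,\frac{L^2R^2}{\epsilon^2}\Big\}.$$

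*The problem has $g^+=g^-=0$ and $K=\lceil2LR^2/\Delta\rceil$ blocks. All best-responses in these iterations are unique.*

*Proof:* See Appendix B. ∎

For $\sigma=0$, the worst case is therefore $T(\epsilon)=\Theta(L^3R^2\Delta/\epsilon^4)$. For $\sigma>0$ and small $\epsilon$, it is $\Theta(L^2\Delta/(\sigma\epsilon^2))$. Two blocks suffice when $\Delta=LR^2$.

**On the choice of the approximation.** The proximal approximation with curvature $L$ has $\kappa=1$, so it needs $O(L\Delta/\epsilon^2)$ iterations on the same problems with the same line search. By Proposition 1, no convex approximation with an $L$-Lipschitz gradient needs more than $O(L^3R^2\Delta/\epsilon^4)$. For $\sigma=0$, the best-response is thus a worst choice in this family as far as guarantees are concerned, whatever its typical behavior. Adding $\frac L2\|x-x^t\|^2$ to (2) restores the order $\epsilon^{-2}$, by Proposition 1 with $2L$ in place of $L$.

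**On the comparison with BCD.** Let $K=2$ and $g^+=g^-=0$. After BCD updates one block, that block's part of the residual is zero. The next update then lowers $f$ by at least $(G^t)^2/(2L)$, by comparison with a projected gradient step. Hence $O(L\Delta/\epsilon^2)$ updates suffice for every $\sigma\ge0$. Updating the two blocks in parallel saves at most a factor of two per iteration, and it can cost a factor of order $\kappa$ in iterations.

**On the role of nonconvexity.** If $f$ is jointly convex, Jensen's inequality and (7) below give

$$\psi_t(1/K)-\psi_t(0)\le\frac{\tilde h(\mathbb Bx^t;x^t)-\tilde h(x^t;x^t)}K\le-\frac{(G^t)^2}{2KL}.$$

The exact line search then needs at most $2KL\Delta/\epsilon^2$ iterations. This covers the capped $\ell_1$-norm application of [1]. The order $\epsilon^{-4}$ comes from nonconvex coupling between the blocks.

## IV. Network Anomaly Detection with a Small Regularization Parameter

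Theorem 2 uses a specially built function. We now show that the same mechanism acts on problem (4), where $\lambda$ plays the role of $\sigma$.

*Related work.* For $\lambda>0$, the limit points of STELA are stationary [1]. For $\lambda=0$ and $S=0$, its direction is that of scaled gradient descent, which converges linearly near a solution at a rate independent of the condition number [14]. Our results concern iterates far from a solution.

**Proposition 3 (Upper bound for STELA).** *Let $\lambda>0$ and $h_0=h(Z^0)$, and let $\chi$ be the squared spectral norm of $D\Lambda^{-1/2}$. For every $\delta>0$, STELA reaches $\delta^t\le\delta$ within*

$$24\Big(\chi+\frac{\sqrt{h_0}}\lambda\Big)\frac{h_0}\delta$$

*iterations.*

*Proof:* See Appendix A. ∎

The source of slow progress is visible when $\lambda=0$, $S=0$ and the factors are square and invertible. With $X=PQ$, a step of size $\gamma$ replaces $X$ by

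$$\big((1-\gamma)X+\gamma Y\big)X^{-1}\big((1-\gamma)X+\gamma Y\big).$$

No step can reverse the sign of $\det X$. If this sign differs from that of $\det Y$, the singular matrices stand between the iterates and the solution. A small positive $\lambda$ turns this barrier into a long delay.

**Theorem 4 (Stalling from an open set).** *Consider (4) with $2\times2$ matrices, $D=I$, $\mu=2$ and $Y=\operatorname{diag}(1.9,-1)$. There are constants $c_1,\lambda_0>0$ and a bounded nonempty open set $\mathcal U$, which contains points with $S=0$, such that the following hold for every $Z^0\in\mathcal U$.*

*(i) If $0<\lambda\le\lambda_0$, then for all $t\le c_1/\lambda$ the iterates of STELA satisfy*

$$\delta^t\ge2,\qquad\|\nabla_Pf(Z^t)\|\ge0.8,\qquad h(Z^t)\ge0.8.\tag{6}$$

*One sweep of BCD from $Z^0$, in the order $S,P,Q$, gives $h=O(\lambda)$.*

*(ii) If $\lambda=0$, then all best-responses are unique, (6) holds for all $t$, and $Z^t$ converges to a nonstationary point.*

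*Proof:* See Appendix C. ∎

We note three consequences.

*i) Tightness.* With tolerance $\delta=1$, STELA takes $\Theta(1/\lambda)$ iterations from every point of $\mathcal U$. Padding $Y$ and $Z^0$ with zeros, and keeping $D=I$, gives the same count for rank-two factorizations of matrices of any size. The padded initial points no longer form an open set.

*ii) Random initialization.* The set $\mathcal U$ does not depend on $\lambda$. An initial point drawn from a fixed positive density therefore stalls with a probability that is bounded away from zero as $\lambda\to0$.

*iii) Necessity of (A5).* In part (ii), the approximate functions are smooth and convex, have the correct gradient, and have unique minimizers. Among the assumptions of the convergence theorem of [1], only (A5) fails. It cannot be removed, even for $2\times2$ matrix factorization.

## V. Convergence to a Strict Saddle Point

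Gradient descent with a small constant stepsize avoids strict saddle points from almost every initial point [15]. Projected gradient descent can be attracted to one on the boundary of the constraint set [16]. SCA with strongly convex approximations escapes them if random perturbations are added [17]. With merely convex blocks, the zigzag of Sec. III makes even an interior nondegenerate saddle point attract an open set.

**Proposition 5 (An attracting saddle point).** *Let*

$$h(a,b,u,v)=f(a,b,u,v)=ab+\tfrac12(u^2+v^2-uv),\qquad\mathcal X=[-1,1]^4,$$

*with four scalar blocks. From a nonempty open set of initial points, the parallel best-response algorithm with exact line search has unique best-responses and converges to the origin. The Hessian there is nonsingular and has the eigenvalue $-1$.*

*Proof:* See Appendix D. ∎

## VI. Concluding Remarks

Replacing strong convexity by convexity preserves the stationarity of limit points, but it raises the worst-case complexity of the parallel best-response algorithm from order $\epsilon^{-2}$ to order $\epsilon^{-4}$. Weak curvature within the blocks also delays STELA on a fixed matrix factorization problem, and zero curvature can make a strict saddle point attracting. In each case the line search overshoots along a nearly flat direction.

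Our lower bounds concern the two line searches of [1], and the dimension in Theorem 2 grows as $\epsilon$ decreases. We have not determined the best rate attainable with other stepsize rules or in a fixed dimension.

## Appendix A: Proof of Propositions 1 and 3

We omit the iteration index. Convexity of $g^+$ and $g^-$ gives $h(x+\gamma d)-h(x)\le\psi(\gamma)-\psi(0)$ for $\gamma\in[0,1]$.

*Proof of Proposition 1.* The function (2) is $\sigma$-strongly convex and has an $L$-Lipschitz gradient. We use only these two properties.

The problem defining $y$ is $L$-strongly convex, so its value at $y$ lies at least $G^2/(2L)$ below its value at $x$. Strong convexity of $\tilde f$, optimality of $\mathbb Bx$ and the descent lemma for $\tilde f$ give, in this order,

$$-\delta+\frac\sigma2\|d\|^2\le\tilde h(\mathbb Bx;x)-\tilde h(x;x)\le\tilde h(y;x)-\tilde h(x;x)\le-\frac{G^2}{2L}.\tag{7}$$

Thus $\delta\le\epsilon^2/(2L)$ implies $G\le\epsilon$.

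Suppose that $\delta>\epsilon^2/(2L)$. Then $\|d\|\le R$ and (7) give $L\|d\|^2\le2\kappa\delta$. The descent lemma for $f$ yields

$$\psi(\gamma)-\psi(0)\le-\gamma\delta(1-\kappa\gamma).$$

Note that $\kappa\ge1$. Taking $\gamma=1/(2\kappa)$ shows that the exact line search lowers $h$ by at least $\delta/(4\kappa)$. The test (3) holds for all $\gamma\le(1-\alpha)/\kappa$, so the successive line search lowers $h$ by at least $\alpha\beta(1-\alpha)\delta/\kappa$. The total decrease is at most $\Delta$, which proves the claim. ∎

*Proof of Proposition 3.* Let $(d_P,d_Q,d_S)$ be the direction, and put

$$E=PQ+DS-Y,\qquad M=d_PQ+Pd_Q+Dd_S,\qquad W=d_Pd_Q,$$

and $m=\lambda(\|d_P\|^2+\|d_Q\|^2)$. Expanding $\psi$ gives

$$\delta^t=-\langle E,M\rangle-\lambda\langle P,d_P\rangle-\lambda\langle Q,d_Q\rangle+\mu\big(\|S\|_1-\|\mathbb B_SZ\|_1\big),\tag{8}$$

$$\psi(\gamma)-\psi(0)=-\gamma\delta^t+\gamma^2\big(\langle E,W\rangle+\tfrac m2\big)+\tfrac12\|\gamma M+\gamma^2W\|^2.\tag{9}$$

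The function $\tilde f$ is quadratic. The optimality condition for $\mathbb BZ$ shows that $\delta^t$ is at least its Hessian form evaluated at the direction:

$$\delta^t\ge\|d_PQ\|^2+\|Pd_Q\|^2+\|\Lambda^{1/2}d_S\|^2+m.$$

Since $\chi\ge1$, we get $\|M\|^2+m\le3\chi\delta^t$ and $\|W\|\le\delta^t/(2\lambda)$.

We have $h(Z)\le h_0$. The Cauchy–Schwarz inequality in (8) gives $\delta^t\le\sqrt{6\chi h_0\delta^t}+h_0$, and hence $\delta^t\le8\chi h_0$. Substituting these bounds in (9),

$$\psi(\gamma)-\psi(0)\le-\gamma\delta^t\Big(1-\frac{\gamma\sqrt{h_0}}\lambda-3\chi\gamma-\frac{2\chi h_0\gamma^3}{\lambda^2}\Big).$$

At $\gamma=1/(12(\chi+\sqrt{h_0}/\lambda))$, the last factor exceeds $1/2$. Every iteration with $\delta^t>\delta$ therefore lowers $h$ by at least $\gamma\delta/2$. The claim follows because $h\ge0$. ∎

## Appendix B: Proof of Theorem 2

We first build a long valley in a ball. The algorithm descends it with an almost constant slope, whatever stepsizes it uses.

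**Lemma 6.** *Let $0<H\le10^{-5}$, and let $\eta>0$ be smaller than a suitable absolute constant, with $\eta^2\le H/8$. There are a function $F(u,v)\ge0$ on a product of two Euclidean spaces and a point $z^0$ with the following properties.*

*The gradient of $F$ is $20$-Lipschitz, $F$ is symmetric and $1$-strongly convex in each argument, and $F(z^0,z^0)\le H$.*

*Run the unconstrained parallel best-response algorithm from $(z^0,z^0)$ with arbitrary stepsizes $\gamma^t\in[0,1]$. Write its iterates as $(z^t,z^t)$ and its directions as $(e^t,e^t)$. As long as $\sum_{i<t}\gamma^i\le H/(4\eta^2)$:*

*(a) $\|z^t\|\le\sqrt3$ and $\|z^t+e^t\|\le\sqrt3$;*

*(b) $\|\nabla_uF(z^t,z^t)\|=\eta+O(\eta^2)$;*

*(c) $\omega_t(\gamma)\triangleq-\frac{d}{d\gamma}F(z^t+\gamma e^t,z^t+\gamma e^t)=\eta^2/5+O(\eta^3)$ for all $\gamma\in[0,1]$.*

*The implied constants are absolute.*

*Proof.* **Step 1: a long curve.** Put $\ell=H/(2\eta)\ge4\eta$, and choose an even $n$ with $\pi n\ge\ell$. Define

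$$c(s)=\frac\nu{\sqrt n}\Big(\cos\frac{js}n,\ \sin\frac{js}n\Big)_{j=1}^n\in\mathbb R^{2n},$$

where $\nu$ is chosen so that $\|c'\|=1$. Then $1\le\nu\le\sqrt3$, $\|c\|=\nu$ and $\|c''\|\le1$. We claim that

$$\|c(s)-c(s')\|\ge\min\{|s-s'|/8,\ 1\}\qquad\text{for }s,s'\in[0,\ell].\tag{10}$$

With $\tau=|s-s'|$, the squared distance is at least $\frac1n\sum_j(2-2\cos(j\tau/n))$.

If $\tau\le2\pi$, keep the terms with $j\le n/2$ and use $2-2\cos y\ge4y^2/\pi^2$ on $[0,\pi]$. This gives at least $\tau^2/(6\pi^2)\ge\tau^2/64$.

If $2\pi\le\tau\le\pi n$, then

$$\sum_j\cos\frac{j\tau}n\le\frac1{2\sin(\tau/2n)}\le\frac{\pi n}{2\tau}\le\frac n4,$$

and the squared distance is at least $3/2$. This proves (10).

**Step 2: the function.** Let

$$m_z(s)=\eta(\ell-s)+\tfrac12\|z-c(s)\|^2,\qquad\phi_0(z)=\min_{0\le s\le\ell}m_z(s).$$

Call a pair $(z,s)$ *matched* if $\|z-c(s)\|<1/50$ and $s$ satisfies the first-order condition for minimizing $m_z$ on $[0,\ell]$. Any two matched pairs with $\|z-z'\|\le1/50$ satisfy

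$$|s-s'|\le2\|z-z'\|.\tag{11}$$

Indeed, (10) gives $|s-s'|\le24/50$. Between $s$ and $s'$ we therefore have $\|z-c\|\le1/2$ and $m_z''=1-\langle z-c,c''\rangle\ge1/2$. The two first-order conditions now give

$$\tfrac12|s-s'|^2\le\big(m_z'(s')-m_z'(s)\big)(s'-s)\le\big(m_z'(s')-m_{z'}'(s')\big)(s'-s)\le\|z-z'\|\,|s-s'|.$$

On the open set $\{\phi_0<3H\}$, every minimizer of $m_z$ gives a matched pair, because $6H<50^{-2}$. By (11), the minimizer $s(z)$ is unique and locally $2$-Lipschitz there. Danskin's theorem gives $\nabla\phi_0(z)=z-c(s(z))$. This gradient is locally $3$-Lipschitz, and $\|\nabla\phi_0\|^2\le6H$.

Let $\Gamma(0)=0$, and let $\Gamma'$ equal $1$ on $[0,H]$, fall linearly to $0$ on $[H,2H]$, and vanish afterwards. Put $\phi=\Gamma\circ\phi_0\ge0$. On $\{\phi_0<3H\}$, its gradient is locally Lipschitz with constant $3+6H/H=9$. On $\{\phi_0>2H\}$ it is constant. Hence $\nabla\phi$ is $9$-Lipschitz everywhere. Define

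$$F(u,v)=2\phi\Big(\frac{u+v}2\Big)+5\|u-v\|^2,\qquad z^0=c(0).$$

The two terms depend on orthogonal components of $(u,v)$, and their gradients are $9$- and $20$-Lipschitz. The strong convexity modulus in each argument is at least $10-9/2$. Also $F(z^0,z^0)\le2\eta\ell=H$.

**Step 3: the gradient near the curve.** Suppose that $\|z-c(s)\|\le2\eta^2$ and $0\le s\le\ell-\eta$. Then $\phi_0(z)\le H/2+2\eta^4<H$.

The point $\bar z=c(s+\eta)-\eta c'(s+\eta)$ equals $z+O(\eta^2)$. The pair $(\bar z,s+\eta)$ is matched, since $m_{\bar z}'(s+\eta)=0$. By (11),

$$s(z)=s+\eta+O(\eta^2),\qquad\nabla\phi(z)=-\eta c'(s)+O(\eta^2).\tag{12}$$

**Step 4: one iteration.** Suppose in addition that $s\le\ell-2\eta$. The best-response at $(z,z)$ is $z+e$ with $e=2(w-z)$, where $w$ solves

$$\nabla\phi(w)+20(w-z)=0.\tag{13}$$

The left side is $11$-strongly monotone in $w$. By (12), it is $O(\eta^2)$ at $\bar w=c(s+\eta/20)$. Hence $w=\bar w+O(\eta^2)$, and

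$$e=\frac\eta{10}c'(s)+O(\eta^2).\tag{14}$$

Moreover, $\phi_0(w)\le H/2+O(\eta^4)<H$. By (11) and (12), the number $\bar s=s(w)$ equals $s+21\eta/20+O(\eta^2)$, so it lies in $[s,s+2\eta]$.

Substituting $\nabla\phi(w)=w-c(\bar s)$ into (13) gives $e=\frac2{21}(c(\bar s)-z)$. For $\gamma\in[0,1]$ and $\theta=2\gamma/21$, we thus have

$$z+\gamma e=(1-\theta)z+\theta c(\bar s).\tag{15}$$

Put $s^+=s+\theta(\bar s-s)\in[s,s+\gamma\eta]$. Since $\|c''\|\le1$,

$$\|z+\gamma e-c(s^+)\|\le(1-\theta)2\eta^2+\tfrac12\theta(\bar s-s)^2\le2\eta^2.\tag{16}$$

By induction, $z^t$ is within $2\eta^2$ of a point $c(s^t)$ with

$$0\le s^t\le\eta\sum_{i<t}\gamma^i\le\ell/2\le\ell-2\eta.$$

Property (a) follows from (15), because all these points lie in the convex hull of the curve. Property (b) follows from (12), because $\nabla_uF(z,z)=\nabla\phi(z)$. Finally, (16) lets us apply (12) along the whole segment. Together with (14), this gives $-2\langle\nabla\phi(z+\gamma e),e\rangle=\eta^2/5+O(\eta^3)$, which is (c). ∎

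*Proof of Theorem 2.* From here on, implied constants may depend on $\alpha$ and $\beta$. Put

$$\rho=\frac\Delta{LR^2},\qquad K=\Big\lceil\frac2\rho\Big\rceil,\qquad H=10^{-5}\rho,\qquad\eta=\frac{120\,\epsilon}{LR},\qquad\bar\sigma=\frac{20\sigma}L.$$

Then $\eta^2\le14400c_0\rho$ and $\bar\sigma\le20c_0$. For small $c_0$, Lemma 6 applies, and $\eta$ and $\bar\sigma$ are as small as we need.

**The problem.** A radius $r\in(0,1]$ and an amplitude $A^0\in(0,r]$ with $A^0=O(\eta)$ are chosen below. Define

$$f(a,u,v)=q(a)+F(u,v),\qquad q(a)=\frac1{K-1}\sum_{j<k}a_ja_k+\frac{\bar\sigma}2\|a\|^2,$$

on the set where $|a_k|\le r/\sqrt K$, $\|u\|\le2$ and $\|v\|\le2$. The blocks are $(a_1,u)$, $(a_2,v)$ and $a_3,\dots,a_K$. Start from $a_k=A^0/\sqrt K$ for all $k$, and $u=v=z^0$.

The gradient of $f$ is $20$-Lipschitz, each block is $\bar\sigma$-strongly convex, and the diameter is at most $6$. Since $q\ge-\|a\|^2/(2(K-1))\ge-1/K$, the initial gap is at most $H+(A^0)^2+1/K\le\rho$.

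The function $(LR^2/720)f(6x/R)$, on the set scaled by $R/6$, therefore belongs to $\mathcal P(L,\sigma,R,\Delta)$. This scaling preserves the stepsizes. It multiplies $G^t$ by $LR/120$ and $\delta^t$ by $LR^2/720$. We work with $f$, whose residual is defined with the constant $20$.

**One iteration.** Suppose that all $a_k$ equal $A/\sqrt K$, with $A>\bar\sigma r$. The case of a common negative value is symmetric.

When $a_k$ alone varies, the derivative of $q$ is $A/\sqrt K+\bar\sigma a_k>0$. Its unique best-response is thus $-r/\sqrt K$. By Lemma 6(a), the constraints on $u$ and $v$ do not affect their best-responses. Along the search direction,

$$q=\tfrac12(1+\bar\sigma)\big(A-\gamma(r+A)\big)^2,$$

and so

$$\psi_t'(\gamma)=(1+\bar\sigma)(r+A)\big(\gamma(r+A)-A\big)-\omega_t(\gamma).\tag{17}$$

By Lemma 6(c), $\eta^2/6\le\omega_t\le\eta^2/4$. For each line search we now choose $r$ and $A^0$ so that $A>\bar\sigma r$ persists and

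$$\gamma^t\le\bar\gamma=O(\max\{\bar\sigma,\eta^2\}).\tag{18}$$

**Exact line search.** Let $\bar\gamma=\max\{16\bar\sigma,\eta^2\}\le1$ and $r=\eta/\sqrt{\bar\gamma}\in[\eta,1]$. Choose $A^0$ in the interval

$$\mathcal J=\Big[\frac{\eta^2}{15r},\ \frac{\eta^2}{4r}\Big].$$

Every $A\in\mathcal J$ satisfies $\bar\sigma r<A\le\eta/4\le r/4$.

By (17), $\psi_t'(0)<0<\psi_t'(1)$, so every minimizer is a root of $\psi_t'$. The vector $a$ therefore changes sign, and its new amplitude is

$$A^+=\gamma^t(r+A)-A=\frac{\omega_t(\gamma^t)}{(1+\bar\sigma)(r+A)}.$$

The denominator lies in $[r,5r/2]$, so $A^+\in\mathcal J$. Finally, $\gamma^t=(A+A^+)/(r+A)\le\eta^2/r^2=\bar\gamma$.

**Successive line search.** Define $\vartheta>0$ by $(1-\alpha)(1+\vartheta)=\beta^{-1/2}$. Let $\bar\gamma$ be the smallest element of $\{1,\beta,\beta^2,\dots\}$ that is at least $\max\{2\bar\sigma,\eta^2/\vartheta\}$. Define $r$ and $A=A^0$ by

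$$2A=\bar\gamma(r+A),\qquad J\triangleq\tfrac12(1+\bar\sigma)(r+A)^2=\frac{\eta^2}{5\vartheta\bar\gamma}.$$

Then $r\le1$, $\bar\sigma r<A\le r$ and $A=O(\eta)$. By (17) and Lemma 6(c),

$$\psi_t(\gamma)-\psi_t(0)=J\gamma\big(\gamma-\bar\gamma(1+\vartheta+O(\eta))\big),\qquad\delta^t=J\bar\gamma\big(1+\vartheta+O(\eta)\big).$$

The test (3) thus reads $\gamma\le\bar\gamma(\beta^{-1/2}+O(\eta))$. For small $\eta$, it accepts $\bar\gamma$ and rejects every trial step $\gamma\ge\bar\gamma/\beta$. Hence $\gamma^t=\bar\gamma$, and the step replaces $a$ exactly by $-a$.

**Conclusion.** In both cases, induction shows that (18) and Lemma 6(a)–(c) hold for all $t\le H/(4\eta^2\bar\gamma)$. For these $t$, we have $\delta^t\ge\omega_t(0)\ge\eta^2/6$. The projected gradient step stays inside the two balls, so $G^t\ge\sqrt2\,(\eta-O(\eta^2))>\eta$.

After scaling, these bounds give $\delta^t>\epsilon^2/L$ and $G^t>\epsilon$. Finally,

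$$\frac H{4\eta^2\bar\gamma}=\Omega\Big(\frac{L\Delta}{\epsilon^2}\min\Big\{\frac L\sigma,\frac{L^2R^2}{\epsilon^2}\Big\}\Big),$$

with a constant independent of $c_0$. Decreasing $c_0$ if necessary completes the proof. ∎

## Appendix C: Proof of Theorem 4

Let $Z^*=(\operatorname{diag}(1,0),\operatorname{diag}(1,0),0)$ and $\theta=0.81$. We take a small constant $\zeta>0$ and assume $0\le\lambda\le\zeta^7$. Until the last paragraph, all implied constants are independent of $\zeta$, $\lambda$ and $t$. Put

$$p=\det P,\qquad n_P=\sqrt{\|P\|^2+\lambda},\qquad\hat p=\frac{|p|}{n_P},\qquad s_P=\frac{\hat p^2}{\hat p^2+\lambda}.$$

Define $q,n_Q,\hat q,s_Q$ from $Q$ in the same way, and let $\varrho=\log(\hat p/\hat q)$. We will maintain the conditions

$$\|Z-Z^*\|\le\zeta,\qquad pq>0,\qquad\min\{\hat p^2,\hat q^2\}\ge2\lambda,\qquad|\varrho|\le\zeta.\tag{19}$$

Under (19), the numbers $|p|$, $|q|$, $\hat p$ and $\hat q$ agree up to factors $1+O(\zeta)$, and all are $O(\zeta)$. Also $s_P,s_Q\in[2/3,1]$ and $s_P-s_Q=O(\zeta)$. Steps 1–4 analyze one iteration from a point satisfying (19). A superscript $+$ marks the next iterate.

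**Step 1: the stepsize.** The entries of $Y-PQ$ are smaller than $\mu=2$ in absolute value. Hence $\mathbb B_SZ=0$ and $d_S=-S$. For $2\times2$ matrices,

$$Q^T(QQ^T+\lambda I)^{-1}=\frac{q\operatorname{adj}Q+\lambda Q^T}{q^2+\lambda n_Q^2},$$

and similarly for $P$. So (5) becomes

$$\begin{aligned}\mathbb B_PZ&=(Y-S)\Big(\frac{s_Q}q\operatorname{adj}Q+\frac{1-s_Q}{n_Q^2}Q^T\Big),\\ \mathbb B_QZ&=\Big(\frac{s_P}p\operatorname{adj}P+\frac{1-s_P}{n_P^2}P^T\Big)(Y-S).\end{aligned}\tag{20}$$

In particular,

$$d_P=\frac{s_Q}q(Y-S)\operatorname{adj}Q+O(1),\qquad d_Q=\frac{s_P}p(\operatorname{adj}P)(Y-S)+O(1).\tag{21}$$

Multiplying (20) by $Q$ and by $P$ cancels the large factors:

$$(\mathbb B_PZ)Q=Y\operatorname{diag}(1,s_Q)+O(\zeta),\qquad P(\mathbb B_QZ)=\operatorname{diag}(1,s_P)Y+O(\zeta).$$

Let $w=s_Ps_Q/(pq)$, which is positive and of order $\hat p^{-2}$. The quantities in (8) and (9) are

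$$\begin{aligned}E&=\operatorname{diag}(-0.9,1)+O(\zeta),&M&=\operatorname{diag}(1.8,-s_P-s_Q)+O(\zeta),\\ W&=w\big(\operatorname{diag}(0,1)+O(\zeta)\big),&m&=O(1).\end{aligned}$$

Since $\lambda(\|d_P\|+\|d_Q\|)=O(\hat p)$, we obtain

$$\delta^t=2\theta+s_P+s_Q+O(\zeta),\qquad\langle E,W\rangle=w(1+O(\zeta)).\tag{22}$$

By (9), $\psi(\gamma)\le\psi(0)$ forces $\gamma\le\delta^t/\langle E,W\rangle=O(\hat p^2)$. The exact stepsize is therefore a root of $\psi'$ of size $O(\hat p^2)$. In this range $\gamma W=O(1)$, so $\psi'(\gamma)=-\delta^t+2\gamma\langle E,W\rangle+O(\gamma)$. It follows that

$$\gamma w=\theta+\tfrac12(s_P+s_Q)+O(\zeta),\qquad Z^+-Z=O(\hat p).\tag{23}$$

**Step 2: the determinants.** Put $\nu=-\operatorname{tr}\big((\operatorname{adj}P)(Y-S)\operatorname{adj}Q\big)=1+O(\zeta)$. We use the identity

$$\det(P+X)=p+\operatorname{tr}\big((\operatorname{adj}P)X\big)+\det X.$$

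Together with (21) and the cyclic property of the trace, it gives

$$p^+=p-\frac{\gamma\nu s_Q}q+O(\hat p^2),\qquad q^+=q-\frac{\gamma\nu s_P}p+O(\hat p^2).\tag{24}$$

Let $k=\gamma\nu/(pq)$. By (23), every $s$ between $s_P$ and $s_Q$ satisfies

$$ks-1=\theta/s+O(\zeta).\tag{25}$$

Both determinants therefore change sign, and $p^+q^+>0$. The normalizers $n_P$ and $n_Q$ change by $O(\hat p)$, so

$$\hat p^+=\hat p\,\big(ks_Q-1+O(\hat p)\big),\qquad\hat q^+=\hat q\,\big(ks_P-1+O(\hat p)\big).\tag{26}$$

By (25), $\hat p^+=(\theta+O(\zeta))(\hat p+\lambda/\hat p)$. For small $\zeta$, the first factor lies in $[0.75,0.9]$. Hence

$$1.5\sqrt\lambda\le\hat p^+\le0.9\,\hat p+\sqrt\lambda,\tag{27}$$

and the same holds for $\hat q$.

**Step 3: their ratio.** Keep $k$ fixed, and let $\Phi(y)=\log(ks-1)$ with $s=e^{2y}/(e^{2y}+\lambda)$. By (26),

$$\varrho^+=\varrho-\big(\Phi(\log\hat p)-\Phi(\log\hat q)\big)+O(\hat p).$$

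Between $\log\hat p$ and $\log\hat q$, (25) gives

$$\Phi'=\frac{2ks(1-s)}{ks-1}=2(1-s)\Big(\frac{\theta+s}\theta+O(\zeta)\Big)\in[3(1-s),\ 5(1-s)].$$

Since $s\ge2/3$, this implies $|1-\Phi'|\le s$. By the mean value theorem,

$$|\varrho^+|\le\max\{s_P,s_Q\}\,|\varrho|+O(\hat p).\tag{28}$$

**Step 4: the net movement.** The matrices $U=(Y-S)(\operatorname{adj}Q)/\nu$ and $V=(\operatorname{adj}P)(Y-S)/\nu$ are Lipschitz functions of $Z$ on a fixed neighborhood of $Z^*$. By (21) and (24),

$$P^+-P=(p-p^+)U+O(\hat p^2),\qquad Q^+-Q=(q-q^+)V+O(\hat p^2).$$

Define $\tilde Z=(P+pU,\ Q+qV,\ S)$. The terms $p^+(U^+-U)$, $q^+(V^+-V)$ and $S^+-S$ are all $O(\hat p^2)$. Therefore

$$\tilde Z^+-\tilde Z=O(\hat p^2),\qquad\tilde Z-Z=O(\hat p),\qquad \tilde Z^+-Z^+=O(\hat p).\tag{29}$$

**Step 5: induction.** Let $c_1=\zeta^2$, $\lambda_0=\zeta^7$ and

$$\mathcal U=\big\{Z:\ \|Z-Z^*\|<\zeta^2,\ \ p>\zeta^3,\ \ q>\zeta^3,\ \ |\log(p/q)|<\zeta^2\big\}.$$

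This set is open and contains the point with $P=Q=\operatorname{diag}(1,\zeta^2/2)$ and $S=0$. Its points satisfy (19), with $\hat p_0=O(\zeta^2)$ and $\varrho_0=O(\zeta^2)$.

Suppose that (19) holds for all $t<T$, where $\lambda T\le\zeta^2$. Step 2 gives its second and third conditions at time $T$. By (27), $\hat p_t\le0.9^t\hat p_0+10\sqrt\lambda$ for $t\le T$. Summing (29) and using $\sqrt\lambda\le\hat p_0$, we get

$$\|Z^T-Z^*\|=O(\zeta^2+\hat p_0+\lambda T)=O(\zeta^2).$$

To bound $\varrho_T$, split the iterations into two phases.

- While $0.9^t\hat p_0>\sqrt\lambda$, we have $\hat p_t\le11\cdot0.9^t\hat p_0$. The errors in (28) then sum to $O(\hat p_0)$.
- Afterwards, $\hat p_t,\hat q_t\le12\sqrt\lambda$. Then (28) is a contraction with factor at most $144/145$ and error $O(\sqrt\lambda)$.

Thus $|\varrho_T|\le|\varrho_0|+O(\hat p_0)=O(\zeta^2)$. For a sufficiently small fixed $\zeta$, both $O(\zeta^2)$ bounds are at most $\zeta$. So (19) holds at time $T$, and the induction is complete.

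Under (19), equation (22) gives $\delta^t\ge2$. Also $\|\nabla_Pf\|=\|EQ^T+\lambda P\|=0.9+O(\zeta)$ and $h\ge\frac12\|E\|^2=0.905+O(\zeta)$. This proves (6).

If $\lambda=0$, the induction covers all $t$. The factors remain invertible, so the best-responses are unique. By (23), the steps have length $O(0.9^t\hat p_0)$. Hence $Z^t$ converges, and its limit has $\|\nabla_Pf\|\ge0.8$.

Finally, BCD first sets $S=0$. The choice $P=Y(Q^0)^{-1}$ then has zero residual and is bounded uniformly over $\mathcal U$. The update of $P$ therefore gives $h=O(\lambda)$, and the update of $Q$ does not increase $h$. ∎

## Appendix D: Proof of Proposition 5

Put $A=|a+b|/2$ and $B=|a-b|/2$, so that $ab=A^2-B^2$. Let

$$g_1=\frac{u+v}{2\sqrt2},\qquad g_2=\frac{3(u-v)}{2\sqrt2},\qquad\omega=g_1^2+g_2^2.$$

The direction in $(u,v)$ is the negative gradient, and $g_1,g_2$ are the coordinates of that gradient in an orthonormal eigenbasis. A step $\gamma$ multiplies them by $1-\gamma/2$ and $1-3\gamma/2$, respectively.

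We show that the nonempty open set

$$\omega<1/100,\qquad B<g_1^2/8,\qquad B<A<1/100\tag{30}$$

is invariant. On this set, $a$ and $b$ have the same nonzero sign, and both have the opposite endpoint as their unique best-response. Thus

$$\psi'(\gamma)=2(1+A)\big(\gamma(1+A)-A\big)+2(1-\gamma)B^2-\omega+\tfrac\gamma2(g_1^2+3g_2^2).$$

We have $\psi'(0)<0<\psi'(1)$, so the stepsize is a root of $\psi'$. The number $A^+=\gamma(1+A)-A$ therefore satisfies

$$2(1+A)A^+=\omega-\tfrac\gamma2(g_1^2+3g_2^2)-2(1-\gamma)B^2.$$

This gives $A^+\le\omega/2$, and hence $\gamma\le1/50$. Substituting this bound back gives $A^+>\omega/3$. So $A^+$ is the new value of $A$, and $\gamma\ge\omega/4$.

The new value of $B$ is $(1-\gamma)B<A^+$. It is also smaller than $(1-\gamma/2)^2g_1^2/8$, because $1-\gamma\le(1-\gamma/2)^2$. Finally, $\omega^+\le(1-\omega/8)^2\omega$.

Hence (30) is invariant and $\omega\to0$. Since $A^+\le\omega/2$ and $B<\omega/8$, the iterates converge to the origin. The Hessian eigenvalues are $-1$, $1$, $1/2$ and $3/2$. ∎

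## References

[1] Y. Yang, M. Pesavento, S. Chatzinotas, and B. Ottersten, "Successive convex approximation algorithms for sparse signal estimation with nonconvex regularizations," arXiv:1806.10773, 2018.

[2] M. J. D. Powell, "On search directions for minimization algorithms," *Mathematical Programming*, vol. 4, 1973.

[3] F. Facchinei, G. Scutari, and S. Sagratella, "Parallel selective algorithms for nonconvex big data optimization," *IEEE Transactions on Signal Processing*, vol. 63, no. 7, 2015.

[4] M. Razaviyayn, M. Hong, Z.-Q. Luo, and J.-S. Pang, "Parallel successive convex approximation for nonsmooth nonconvex optimization," in *Proc. NIPS*, 2014, arXiv:1406.3665.

[5] Y. Yang and M. Pesavento, "A unified successive pseudoconvex approximation framework," *IEEE Transactions on Signal Processing*, vol. 65, no. 13, 2017.

[6] H. Lyu and Y. Li, "Block majorization-minimization with diminishing radius for constrained nonsmooth nonconvex optimization," arXiv:2012.03503.

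[7] S. Lacoste-Julien, "Convergence rate of Frank-Wolfe for non-convex objectives," arXiv:1607.00345, 2016.

[8] B. Jiang and S. Zhang, "Iteration bounds for finding the ε-stationary points for structured nonconvex optimization," arXiv:1410.4066, 2014.

[9] C. Cartis, N. I. M. Gould, and Ph. L. Toint, "On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems," *SIAM Journal on Optimization*, vol. 20, no. 6, 2010.

[10] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Mathematical Programming*, vol. 184, 2020.

[11] M. D. Canon and C. D. Cullum, "A tight upper bound on the rate of convergence of Frank-Wolfe algorithm," *SIAM Journal on Control*, vol. 6, no. 4, 1968.

[12] S. A. Vavasis, "Black-box complexity of local minimization," *SIAM Journal on Optimization*, vol. 3, no. 1, 1993.

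[13] M. Mardani, G. Mateos, and G. B. Giannakis, "Dynamic anomalography: Tracking network anomalies via sparsity and low rank," *IEEE Journal of Selected Topics in Signal Processing*, vol. 7, no. 1, 2013.

[14] T. Tong, C. Ma, and Y. Chi, "Accelerating ill-conditioned low-rank matrix estimation via scaled gradient descent," *Journal of Machine Learning Research*, vol. 22, 2021.

[15] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, "First-order methods almost always avoid saddle points," arXiv:1710.07406, 2017.

[16] M. Nouiehed, J. D. Lee, and M. Razaviyayn, "Convergence to second-order stationarity for constrained non-convex optimization," arXiv:1810.02024, 2018.

[17] A. S. Bedi, K. Rajawat, and V. Aggarwal, "Escaping saddle points with the successive convex approximation algorithm," arXiv:1903.01932, 2019.
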